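\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tm}{\tau_{\min}}
\newcommand{\gn}[1]{\Vert #1\Vert_{G,\tau}}

\title{A Short Proof of the Error Bound for Survival Analysis\\ with Graph-Based Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-sample bound of Xie, He, Keskinocak and Xie for the Cox model with a graph-based regularizer. We derive it from a single concentration inequality for the score, which we prove directly. The empirical information matrix is never used. The constant in the bound improves from $12$ to $1$, and the dimension disappears from the failure probability. The original statement omits a condition on the neighborhood in which curvature is assumed, and we show that it is false without one. The neighborhood and its curvature constant can always be chosen so that the statement holds for every value of the regularization parameter. The same argument gives a short proof of asymptotic normality.
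\end{abstract}

\section{Introduction}\label{sec:intro}

Predictors in survival studies are often correlated, and a graph is a convenient record of which ones are. Xie, He, Keskinocak and Xie \cite{xie} use such a graph to select variables in the Cox model \cite{cox}. They penalize the partial likelihood by a latent group norm \cite{obozinski} whose groups are the neighborhoods of the graph, as Yu and Liu \cite{yu} did for linear regression. Their main theorem \cite[Theorem 1]{xie} asserts that there are constants $D,D',K,K'$ for which the estimate $\hb$ satisfies
\begin{equation}\label{eq:source}
\Pb\Big\{\Vert\hb-\beta_0\Vert_2\le\frac{12\lambda}{\kappa\tm}\Big\}
\ge 1-pDe^{-Kn\lambda^2\tm^2/p}-p^2D'e^{-K'n\tm^4\kappa^2/p^2}.
\end{equation}
Here $\lambda$ is the regularization parameter, $\tm$ is the smallest group weight, and $\kappa$ is a restricted eigenvalue of the Fisher information on a neighborhood $\B$ of the true parameter $\beta_0\in\R^p$.

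One approach to such bounds goes through the curvature of the \emph{empirical} likelihood. The proof in \cite{xie} imports two concentration inequalities from Sun et al.\ \cite{sun}, one for the score at $\beta_0$ and one for the empirical information matrix, uniformly on $\B$. A third lemma transfers the restricted eigenvalue to the sample, and a fourth, from \cite{yu}, handles optimal decompositions. For the lasso, Huang et al.\ \cite{huang} need the information only at $\beta_0$. They combine a martingale bound for the score, a comparison of Hessians at nearby points, and a separate lower bound for the random restricted eigenvalue. Nishiyama \cite[Theorem 3.2]{nishiyama} has recently given a brief derivation that takes empirical curvature as a hypothesis, to be verified for each model.

A second approach, to which ours belongs, uses only the curvature of the \emph{population} likelihood. It was developed by van de Geer \cite{vdg} for generalized linear models. Kong and Nan \cite{kong} adapted it to the Cox lasso, and theirs is the closest earlier argument. They control increments of the loss in two stages, using Bousquet's inequality, bracketing bounds, a separate event on which the risk sets are large, and an iteration. Comparing gradients instead of losses is an idea we take from Mei, Bai and Montanari \cite{mei} and Foster, Sekhari and Sridharan \cite{foster}, who treat losses that are sums of independent terms.

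Our proof has two steps. First, we write $e^{\beta^\top x}$ as an inner product, using the standard feature map of the exponential kernel \cite[Section 4.1]{steinwart}. The error of the score at all $\beta\in\B$ is then controlled by the partial sums of one sequence of bounded random vectors. Second, the usual cone argument \cite{bickel}, in the gradient form of \cite[Lemma 3.1]{huang}, is applied to the population score along the segment from $\beta_0$ to $\hb$, as in the convexity argument of \cite{vdg}. This replaces all four lemmas of \cite{xie}. It needs no counting-process martingale, entropy bound or union bound.

The statement \eqref{eq:source} needs one correction. Its proof in \cite{xie} applies the curvature assumption at a point between $\beta_0$ and $\hb$ without showing that this point is in $\B$. We prove the bound whenever $\hb\in\B$, give a deterministic condition that puts $\hb$ there, and show by example that \eqref{eq:source} can fail otherwise. Conditions of the same kind appear in \cite[Theorem 3.1]{huang} and \cite[Theorem 3.2]{nishiyama}.

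Section~\ref{sec:prelim} fixes the model and the regularizer. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cox Proportional Hazard Model}

Given the covariate $x\in\R^p$, the survival time $T$ has hazard $h_0(t)e^{\beta_0^\top x}$ and is independent of the censoring time $C$. As in \cite{xie}, the time horizon is $[0,1]$. Put $y=\min\{T,C,1\}$, $\delta=\one\{T\le\min(C,1)\}$ and $Y(t)=\one\{y\ge t\}$. We observe $n$ independent copies $(y_i,\delta_i,x_i)$. By the definition of the hazard, every bounded measurable $f$ satisfies
\begin{equation}\label{eq:hazard}
\E[\delta f(y,x)]=\int_0^1\E\big[Y(t)e^{\beta_0^\top x}f(t,x)\big]h_0(t)\,dt .
\end{equation}

\subsection{Partial Likelihood Function}

Let $s^{(0)}(\beta,t)=\E[Y(t)e^{\beta^\top x}]$ and $s^{(1)}(\beta,t)=\E[Y(t)xe^{\beta^\top x}]$, and let $S^{(0)},S^{(1)}$ be the corresponding sample averages. Write $\bar x=s^{(1)}/s^{(0)}$ and $\bar X=S^{(1)}/S^{(0)}$. The partial log-likelihood
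\[
\ell(\beta)=\sum_{i=1}^n\delta_i\Big\{\beta^\top x_i-\log\sum_{j:\,y_j\ge y_i}e^{\beta^\top x_j}\Big\}
\]
is concave and nonpositive. The score $U=\nabla\ell/n$ and its population version are
\[
U(\beta)=\frac1n\sum_{i=1}^n\delta_i\{x_i-\bar X(\beta,y_i)\},\qquad
u(\beta)=\E\big[\delta\{x-\bar x(\beta,y)\}\big].
\]
Let $\Pb_{\beta,t}$ have density $Y(t)e^{\beta^\top x}/s^{(0)}(\beta,t)$ with respect to $\Pb$. Under this law, $x$ has mean $\bar x(\beta,t)$ and covariance $\mathrm{Cov}_{\beta,t}(x)=\nabla_\beta\bar x(\beta,t)$. The Fisher information is
\[
I(\beta)=\int_0^1\mathrm{Cov}_{\beta,t}(x)\,s^{(0)}(\beta_0,t)h_0(t)\,dt .
\]
(In \cite{xie} the formula is displayed only at $\beta_0$. Lemma 2 there identifies $I(\beta)$ as the limit of $-\nabla U(\beta)$, which is the matrix above.) Under Assumption~\ref{a1} below we may differentiate $u$ under the expectation, and \eqref{eq:hazard} gives
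\begin{equation}\label{eq:pop}
u(\beta_0)=0,\qquad -\nabla u(\beta)=I(\beta)\succeq0 .
\end{equation}

\subsection{Graph-Based Regularization}

Let $G$ be an undirected graph on $\{1,\dots,p\}$, and let $\mathcal N_k$ consist of $k$ and its neighbors. For positive weights $\tau_1,\dots,\tau_p$ with minimum $\tm$, define the norm
\begin{equation}\label{eq:norm}
\gn{v}=\min\Big\{\sum_{k=1}^p\tau_k\Vert V^{(k)}\Vert_2:\ \sum_{k=1}^pV^{(k)}=v,\ \mathrm{supp}(V^{(k)})\subseteq\mathcal N_k\Big\}.
\end{equation}
The triangle inequality gives $\tm\Vert v\Vert_2\le\gn v$. For $\lambda>0$, the estimate $\hb$ is any minimizer of the convex, coercive function
\[
F(\beta)=-\ell(\beta)/n+\lambda\gn\beta .
\]

\section{Theoretical Guarantees}\label{sec:theory}

Let $J_0$ be the support of $\beta_0$. We write $v_J$ for the restriction of $v$ to $J$, padded with zeros when it is used as an element of $\R^p$.

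\begin{assumption}[The model]\label{a1}
We have $\int_0^1h_0(t)\,dt<\infty$, $\pi:=\Pb\{Y(1)=1\}>0$, and $\Vert x\Vert_2\le M$.
\end{assumption}

\begin{assumption}[The predictor graph]\label{a2}
\leavevmode
\begin{enumerate}
\item[(1)] $\mathcal N_k\subseteq J_0$ for all $k\in J_0$.
\item[(2)] There are a neighborhood $\B$ of $\beta_0$ and $\kappa>0$ such that
\[
\tfrac12\,\xi^\top I(\beta)\xi\ge\kappa\Big(\sum_{k\in J}\tau_k\Vert V^{(k)}\Vert_2\Big)^2
\]
whenever $\beta\in\B$, $|J|\le|J_0|$, and $(V^{(k)})$ is an optimal decomposition of $\xi$ in \eqref{eq:norm} with $\sum_{k\notin J}\tau_k\Vert V^{(k)}\Vert_2\le3\sum_{k\in J}\tau_k\Vert V^{(k)}\Vert_2$.
\end{enumerate}
\end{assumption}

Assumption~\ref{a1} follows from the first two of the four parts of \cite[Assumption 1]{xie}, since $\Vert x\Vert_2\le\Vert x\Vert_1$. Assumption~\ref{a2} is \cite[Assumption 2]{xie}. Shrinking $\B$ if necessary, we take it to be open, convex and bounded. Fix $R$ and $L$ such that $\Vert\beta-\beta_0\Vert_2\le R$ and $|\beta^\top x|\le L$ for all $\beta\in\B$.

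\begin{theorem}[Finite Sample Bounds]\label{thm:main}
Let Assumptions~\ref{a1} and~\ref{a2} hold. There is $K>0$, depending only on $M,L,R,\pi$, such that for all $n\ge1$ and $\lambda>0$ the following hold with probability at least $1-2e^{-Kn\lambda^2\tm^2}$.
\begin{enumerate}
\item[(a)] Every minimizer $\hb$ that lies in $\B$ satisfies
\[
\gn{\hb-\beta_0}\le r:=\min\Big\{\frac\lambda\kappa,\ 4\gn{\beta_0}\Big\},
\qquad\text{and hence}\qquad
\Vert\hb-\beta_0\Vert_2\le\frac{\lambda}{\kappa\tm}.
\]
\item[(b)] If $\B\supseteq\{\beta:\gn{\beta-\beta_0}\le r\}$, then every minimizer lies in $\B$.
\end{enumerate}
\end{theorem}

Under the inclusion in (b), the theorem gives \eqref{eq:source} with $D=2$, with $1$ in place of $12$, with $p$ replaced by $1$, and without the last term. If $\B$ contains the Euclidean ball of radius $\rho$ about $\beta_0$, the inclusion holds for all $\lambda<\kappa\tm\rho$. Assumption~\ref{a2} only asserts that some pair $(\B,\kappa)$ exists, and a suitable choice removes the restriction on $\lambda$.

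\begin{corollary}[All Regularization Parameters]\label{cor:all}
Under Assumptions~\ref{a1} and~\ref{a2}, the pair $(\B,\kappa)$ in Assumption~\ref{a2}(2) can be chosen, independently of $n$ and $\lambda$, so that \eqref{eq:source} holds for all $n\ge1$ and $\lambda>0$, with the improvements just listed.
\end{corollary}

This choice may decrease $\kappa$. It is not possible to allow both an arbitrary pair and an arbitrary $\lambda$.

\begin{proposition}[Localization Is Needed]\label{prop:example}
There are a model, a pair $(\B,\kappa)$ and a fixed $\lambda>0$ that satisfy all the assumptions of \cite[Theorem 1]{xie}, for which the left side of \eqref{eq:source} tends to $0$ as $n\to\infty$.
\end{proposition}

The right side of \eqref{eq:source} tends to $1$ for any positive constants that do not depend on $n$, so this is a counterexample to the unrestricted statement.

Our argument also recovers the second theorem of \cite{xie}. Let $I_{J_0}(\beta_0)$ be the principal submatrix of $I(\beta_0)$ indexed by $J_0$.

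\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Fix the model and the graph. Let Assumptions~\ref{a1} and~\ref{a2}(1) hold, and let $I(\beta_0)$ be positive definite. Suppose that $\sqrt n\lambda\tau_j\to0$ for $j\in J_0$ and $\sqrt n\lambda\tau_j\to\infty$ for $j\notin J_0$. Then
\[
\Pb\{\hb_{J_0^c}=0\}\to1,\qquad
\sqrt n(\hb_{J_0}-\beta_{0,J_0})\overset d\to N\big(0,I_{J_0}(\beta_0)^{-1}\big).
\]
\end{theorem}

The two rate conditions follow from those of \cite[Theorem 2]{xie}, and positive definiteness is part of \cite[Assumption 1]{xie}.

\section{Conclusion and Discussions}\label{sec:conclusion}

The regularizer absorbs any error in the score of size $\lambda\tm/2$. Once the score is known to this accuracy on all of $\B$, the curvature of the empirical likelihood is irrelevant, and the bound follows from convexity. The proof uses two features of the setting of \cite{xie}: the covariate vector is bounded in norm, and it does not change with time. We have not treated time-varying covariates, which \cite{xie} mentions as an extension, and we have not optimized $K$.

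\appendix
\section{Proofs}

For a function $f$ of one observation, write $f_i=f(y_i,\delta_i,x_i)$ and $\nu_n[f]=n^{-1}\sum_if_i-\E f$. Theorem~\ref{thm:main} relies on three textbook inequalities.
\begin{itemize}
\item \emph{Symmetrization} \cite[Lemma 2.3.1]{vw}. For a countable, uniformly bounded class of real functions and independent uniform signs $\varepsilon_i$, we have $\E\sup_f|\nu_n[f]|\le\frac2n\E\sup_f|\sum_i\varepsilon_if_i|$.
\item \emph{Doob's inequality.} A nonnegative submartingale satisfies $\E\max_{k\le n}X_k^2\le4\E X_n^2$.
\item \emph{Bounded differences} \cite{mcdiarmid}. If a function $Z$ of $n$ independent variables changes by at most $c$ when one variable is changed, then $\Pb\{Z>\E Z+s\}\le e^{-2s^2/(nc^2)}$ for $s\ge0$.
\end{itemize}

The following lemma contains all the probability in the proof.

\begin{lemma}\label{lem:score}
Let $\eta=\sup_{\beta\in\B}\Vert U(\beta)-u(\beta)\Vert_2$. Under Assumption~\ref{a1}, there is $K_0>0$, depending only on $M,L,R,\pi$, such that $\Pb\{\eta>\epsilon\}\le2e^{-K_0n\epsilon^2}$ for all $\epsilon>0$.
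\end{lemma}

\begin{proof}
For $v\in\R^p$, let $\Phi(v)=(v^{\otimes k}/\sqrt{k!})_{k\ge0}$, an element of the Hilbert space $\mathcal H=\bigoplus_{k\ge0}(\R^p)^{\otimes k}$. The exponential series gives $\langle\Phi(v),\Phi(v')\rangle=e^{v^\top v'}$. Put $\phi=e^{\beta_0^\top x}\Phi(x)$ and
\[
W=(\delta,\ \delta x,\ \phi,\ x\otimes\phi)\in\R\oplus\R^p\oplus\mathcal H\oplus\mathcal H^p,
\qquad
Z=\sup_{t\in\R}\big\Vert\nu_n[\one\{y\ge t\}W]\big\Vert .
\]
Then $\Vert W\Vert^2\le A^2:=(1+M^2)(1+e^{2L+M^2})$. Neither $W$ nor $Z$ involves $\beta$.

We first bound $Z$. Symmetrize over the functions $\one\{y\ge t\}\langle W,h\rangle$, with $t$ rational and $h$ in a countable dense subset of the unit ball. Condition on the data and sort them by decreasing $y_i$. Each sum $\sum_i\varepsilon_i\one\{y_i\ge t\}W_i$ is then a partial sum of the independent centered vectors $\varepsilon_iW_i$. The norms of these partial sums form a submartingale whose last term has second moment at most $nA^2$. Doob's inequality gives $\E Z\le4A/\sqrt n$. Changing one observation changes $Z$ by at most $2A/n$, so for $z>0$,
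\begin{equation}\label{eq:Z}
\Pb\{Z>Az/\sqrt n\}\le e^{-(z-4)_+^2/2}\le2e^{-z^2/34}.
\end{equation}
The last step uses $z^2\le17\{1+(z-4)_+^2\}$, which follows from the Cauchy--Schwarz inequality.

It remains to show that $\eta\le C_*Z$ with $C_*=C_*(M,L,R,\pi)$; then $K_0=1/(34A^2C_*^2)$ works. Fix $\beta\in\B$ and drop it from the notation. We have
\begin{equation}\label{eq:three}
U-u=\nu_n[\delta x]-\nu_n[\delta\bar x(y)]-\frac1n\sum_{i=1}^n\delta_i\{\bar X(y_i)-\bar x(y_i)\}.
\end{equation}
Both $\bar x$ and $\bar X$ are weighted means of covariates, so they have norm at most $M$. Also $s^{(0)}\ge\pi e^{-L}$ on $[0,1]$. The first term of \eqref{eq:three} has norm at most $Z$, as we see by taking $t=0$.

For the second term, $s^{(1)}$ has supremum norm and total variation at most $Me^L$ on $[0,1]$, while $1/s^{(0)}$ is positive, monotone and at most $e^L/\pi$. Their product $\bar x$ is left-continuous and has total variation at most $2Me^{2L}/\pi$. Write $\bar x(y)=\bar x(0)+\int_{[0,1)}\one\{y>t\}\,d\bar x(t)$. Taking right limits in the definition of $Z$ gives $|\nu_n[\delta\one\{y>t\}]|\le Z$. Hence
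\[
\Vert\nu_n[\delta\bar x(y)]\Vert_2\le(M+2Me^{2L}/\pi)Z .
\]

For the third term, note that $e^{\beta^\top x}=\langle\phi,\Phi(\beta-\beta_0)\rangle$ and $\Vert\Phi(\beta-\beta_0)\Vert\le e^{R^2/2}$. By the Cauchy--Schwarz inequality, $|S^{(0)}-s^{(0)}|$ and $\Vert S^{(1)}-s^{(1)}\Vert_2$ are at most $e^{R^2/2}Z$ for every $t$. At $t=y_i$ we have $S^{(0)}>0$, and
\[
\Vert\bar X-\bar x\Vert_2
=\frac{\Vert(S^{(1)}-s^{(1)})-\bar X\,(S^{(0)}-s^{(0)})\Vert_2}{s^{(0)}}
\le\frac{(1+M)e^{L+R^2/2}}{\pi}\,Z .
\]
Adding the three bounds gives $\eta\le C_*Z$.
\end{proof}

The rest of the proof of the finite sample bound is deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $G$ is undirected, Assumption~\ref{a2}(1) also gives $\mathcal N_k\subseteq J_0^c$ for $k\notin J_0$. The minimization \eqref{eq:norm} therefore separates into one problem on $J_0$ and one on $J_0^c$. Thus
\begin{equation}\label{eq:split}
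\gn v=\gn{v_{J_0}}+\gn{v_{J_0^c}},
\end{equation}
and in any optimal decomposition of $v$ these two terms are the contributions of $k\in J_0$ and of $k\notin J_0$.

Let $\beta=\beta_0+\Delta$ be any point of $\B$ on the segment from $\beta_0$ to a minimizer $\hb$. The convex function $F$ is nonincreasing along this segment. So for $0<s\le1$,
\[
F(\beta)\le F(\beta-s\Delta)\le-\ell(\beta-s\Delta)/n+\lambda(1-s)\gn\beta+\lambda s\gn{\beta_0}.
\]
Subtracting $F(\beta)$, dividing by $s$ and letting $s\downarrow0$ gives $-\Delta^\top U(\beta)\le\lambda(\gn{\beta_0}-\gn\beta)$. By \eqref{eq:pop},
\begin{equation}\label{eq:basic}
0\le Q:=\int_0^1\Delta^\top I(\beta_0+s\Delta)\Delta\,ds=-\Delta^\top u(\beta)
\le\lambda(\gn{\beta_0}-\gn\beta)+\eta\Vert\Delta\Vert_2 .
\end{equation}

Now work on the event $\eta\le\lambda\tm/2$. By Lemma~\ref{lem:score}, it has the stated probability with $K=K_0/4$. Put $a=\gn{\Delta_{J_0}}$ and $b=\gn{\Delta_{J_0^c}}$. Then $\eta\Vert\Delta\Vert_2\le\lambda(a+b)/2$, and \eqref{eq:split} gives $\gn{\beta_0}-\gn\beta\le a-b$. Hence $0\le Q\le\lambda(3a-b)/2$. In particular $b\le3a$, so Assumption~\ref{a2}(2) with $J=J_0$ yields $Q\ge2\kappa a^2$. Combining the two bounds on $Q$,
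\[
\gn\Delta=a+b\le4a-\frac{4\kappa a^2}{\lambda}\le\frac\lambda\kappa .
\]
Inserting $\gn\beta\ge\gn\Delta-\gn{\beta_0}$ into \eqref{eq:basic} gives $0\le2\gn{\beta_0}-\gn\Delta/2$ as well. Therefore $\gn\Delta\le r$.

If $\hb\in\B$, take $\beta=\hb$ to obtain (a). For (b), suppose that $\hb\notin\B$. Since $\B$ is open and contains the closed ball of radius $r$, the segment has a point in $\B$ with $\gn\Delta>r$. This is a contradiction.
\end{proof}

We turn to the two statements about the choice of $(\B,\kappa)$. The comparison in the next proof is the population form of \cite[Lemma 3.2]{huang}.

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\B'$ be the open Euclidean ball about $\beta_0$ of some radius $R'>4\gn{\beta_0}/\tm$. For $\beta\in\B'$, the density of $\Pb_{\beta,t}$ with respect to $\Pb_{\beta_0,t}$ is at least $e^{-2MR'}$. The variance of $\xi^\top x$ is the minimum over $m\in\R$ of the mean of $(\xi^\top x-m)^2$, so $I(\beta)\succeq e^{-2MR'}I(\beta_0)$. Thus Assumption~\ref{a2}(2) holds for the pair $(\B',e^{-2MR'}\kappa)$. This pair satisfies the inclusion in Theorem~\ref{thm:main}(b) for every $\lambda$.
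\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Take $p=1$, $\tau_1=1$, $\beta_0=250$, $C\equiv1$ and $h_0\equiv e^{-250}\log2$. Let $x\in\{0,1\}$ have odds $\Pb\{x=1\}/\Pb\{x=0\}=e^{-250}$, and put $q=\E\delta>0$. Under $\Pb_{\beta_0,t}$ the odds are $2^{-(1-e^{-250})t}\in[1/2,1]$, so the variance of $x$ is at least $2/9$. By \eqref{eq:hazard}, $I(\beta_0)\ge2q/9$. By continuity, Assumption~\ref{a2} holds with $\kappa=q/10$ on a small interval $\B$. Assumption~\ref{a1} is clear. The remaining boundedness, continuity and positivity conditions of \cite[Assumption 1]{xie} hold because $x$ is binary and both of its values are at risk at time $1$ with positive probability.

Set $\lambda=2q$. We have $|U(0)|\le n^{-1}\sum_i\delta_i$, and the right side converges to $q$. With probability tending to one, $|U(0)|<\lambda$, so $\hb=0$ is the unique minimizer. In that case $|\hb-\beta_0|=250$, whereas $12\lambda/(\kappa\tm)=240$.
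\end{proof}

For the last proof we use, as \cite{xie} does, the classical limits of Andersen and Gill \cite[Theorem 3.2, its proof, and Theorem 4.1]{ag}. Under Assumption~\ref{a1} with $I(\beta_0)$ positive definite, $\sqrt nU(\beta_0)\overset d\to N(0,I(\beta_0))$, and $-\nabla U(\beta_n^*)\to I(\beta_0)$ in probability whenever $\beta_n^*\to\beta_0$ in probability.

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
By continuity, there is an open ball $\B$ about $\beta_0$ on which the eigenvalues of $I(\beta)$ are at least some $c>0$. Inequality \eqref{eq:basic} did not use Assumption~\ref{a2}(2). Since $\gn{\beta_0}-\gn\beta\le\gn{\Delta_{J_0}}\le\sum_{j\in J_0}\tau_j|\Delta_j|$, it gives
\[
c\Vert\Delta\Vert_2\le\eta+\lambda\sum_{j\in J_0}\tau_j=O_P(n^{-1/2})
\]
at every point of the segment that lies in $\B$. As in Theorem~\ref{thm:main}(b), it follows that $\hb-\beta_0=O_P(n^{-1/2})$. Lemma~\ref{lem:score} and \eqref{eq:pop} then give $U(\hb)=O_P(n^{-1/2})$.

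Optimality of $\hb$ means that $U(\hb)^\top v\le\lambda(\gn{\hb+v}-\gn{\hb})$ for all $v$. If $J_0^c$ is nonempty, take $v=-\hb_{J_0^c}$ and use \eqref{eq:split} to get
\[
\lambda\Big(\min_{j\notin J_0}\tau_j\Big)\Vert\hb_{J_0^c}\Vert_2\le\lambda\gn{\hb_{J_0^c}}\le\Vert U(\hb)\Vert_2\Vert\hb_{J_0^c}\Vert_2 .
\]
This forces $\hb_{J_0^c}=0$ with probability tending to one. Taking $v=\pm e_j$ gives $|U_j(\hb)|\le\lambda\tau_j=o(n^{-1/2})$ for $j\in J_0$. The mean value theorem, applied to each of these coordinates, now yields
\[
\{I_{J_0}(\beta_0)+o_P(1)\}\sqrt n(\hb_{J_0}-\beta_{0,J_0})=\sqrt nU_{J_0}(\beta_0)+o_P(1).
\]
The claim follows from Slutsky's theorem.
\end{proof}

\end{document}
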